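\documentclass[final,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsfonts,amsmath,amsthm,mathrsfs,fullpage}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\biboptions{round,authoryear}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}
\title{Sharp minimax bounds for kink location at critical Fourier smoothness in a regression model with long-range dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A kink of size $a$ is to be located in the fractional white noise model, when the rest of the regression function lies in a Fourier $L_1$ ball of smoothness $s$ and radius $L$. The rate known for $s\ge2$ extends down to $s=1$ and no further. At $s=1$ the minimax quadratic risk is determined up to constants for every noise level and every $L\ge|a|$. The exact constant is obtained when $L/|a|\to\infty$ and the risk tends to zero. In that regime the risk contains the factor $\exp(\pi^2L/|a|)$, and it exceeds every two-point lower bound by a power of $L/|a|$ and a power of its logarithm.
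\end{abstract}
\end{frontmatter}

\section{Introduction}

Optimal rates for locating a jump in the first derivative of a regression function, or kink, were obtained under white noise by \citet{GTZ}, \citet{GJTZ} and \citet{CR}. Long-range dependent errors were treated by \citet{W09,W11} in the model
\begin{equation}\label{model}
dY(x)=\mu(x)\,dx+\varepsilon^\alpha\,dB_H(x),\qquad x\in\mathbb R.
\end{equation}
Here $B_H$ is a standard fractional Brownian motion, $H\in[1/2,1)$ and $\alpha=2-2H$. A sample of size $n$ corresponds to $\varepsilon\asymp n^{-1/2}$. \citet{W11} compared two regression functions to show that the location $\theta$ of the kink cannot be estimated faster than $n^{-\alpha s/(2s+\alpha)}$, under a Fourier integrability condition of integer order $s\ge2$. This paper determines how far that condition can be weakened, and what the risk is at the limit.

As printed in \citet{W11}, the condition is placed on $\mu$ itself, which would make $\mu$ continuously differentiable. It is placed here on the smooth part of $\mu$ and given a radius, in the manner of \citet[Definition 2]{GTZ}. Write $\widetilde g(\omega)=\int e^{-i\omega x}g(x)\,dx$ and define $K$ by $\widetilde K(\omega)=-1/\max(1,\omega^2)$. Then $K\in L_1\cap L_2$, and $K$ differs from $-\frac12e^{-|x|}$ by a $C^2$ function. So $K$ has one kink, of size one, at the origin.

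\begin{definition}
Let $s,L>0$ and $a\ne0$. The class $\mathscr F_s(a,L)$ consists of the functions $\mu=aK(\cdot-\theta)+g$ with $\theta\in(0,1)$, where $g\in C^1\cap L_1\cap L_2$ is real and
\[
\frac1{2\pi}\int_{\mathbb R}|\widetilde g(\omega)|\,|\omega|^s\,d\omega\le L .
\]
Its minimax risk is $R_s=\inf_{\widehat\theta}\sup_{\mu\in\mathscr F_s(a,L)}\E|\widehat\theta-\theta|^2$. Estimators may depend on $s,a,L,\alpha$ and $\varepsilon$.
\end{definition}

The critical value is $s=1$, where $g'$ is only bounded in the Wiener algebra. There is then no common modulus of continuity, and $g'$ can cancel or imitate a jump over many scales. The kink is recognisable only because its Fourier norm diverges logarithmically. The recovery of a jump from such a divergence goes back to \citet{Luk}.

The closest statistical results are those of \citet{GTZ}, whose classes correspond to $s\ge2$, and of \citet{GJTZ} for Sobolev ellipsoids. Both give orders of magnitude, and the risk in the former depends on $L$ through a power. More generally, two hypotheses determine the order of the risk for a linear functional on a convex class \citep{DL}. The class $\mathscr F_1(a,L)$ is a union of convex sets indexed by $\theta$. The general results for finite unions \citep{CL,JN} leave a gap that is logarithmic in the number of sets. This gap is closed below for $\mathscr F_1(a,L)$, including the constant when the radius is large and the risk is small.

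\section{Minimax bounds}

Put
\begin{equation}\label{par}
A=\frac4\pi,\qquad \beta=2+\alpha,\qquad \lambda=\frac{\pi L}{|a|},\qquad
h^\beta=\pi\,\Gamma(2H+1)\sin(\pi H)\,\frac{\varepsilon^{2\alpha}}{a^2}.
\end{equation}
For fixed $a$, $h\asymp n^{-\alpha/(2+\alpha)}$ is the rate of \citet{W11} evaluated at $s=1$.

Two absolute constants are needed. The first is $\gamma_0=\gamma+2\sum_{k\ge1}(\log k)/(4k^2-1)$, where $\gamma$ is Euler's constant. For the second, let $\zeta$ be uniform on the unit circle $\mathbb T$ and set
\begin{equation}\label{V}
V(\kappa)=\sup_{|p|\le1}\Big\{\E\re\big[\overline{p(\zeta)}(1-\zeta)\big]-\frac\kappa2\,\E|p(\zeta)-\E p(\zeta)|^2\Big\},
\end{equation}
\[
J=\int_0^1\{V(\kappa)-A\}\frac{d\kappa}\kappa+\int_1^\infty\{V(\kappa)-1\}\frac{d\kappa}\kappa .
\]
Lemma~\ref{profile} below identifies the maximising function $p:\mathbb T\to\mathbb C$ and shows that $|J|\le1/2$. Finally define
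\begin{equation}\label{delta}
\delta_*=D_\alpha\,h\,e^{\pi\lambda/2}\Big\{\lambda^{1-\pi/4}(\log\lambda)^{\pi/4}\Big\}^{1/\beta},\qquad
D_\alpha=e^{-\gamma_0}\Big\{e^{1-\pi J/4}\Big(\frac{\beta\pi^2}{16-4\pi}\Big)^{1-\pi/4}\Big\}^{1/\beta}.
\end{equation}

\begin{theorem}\label{main}
Fix $0<\alpha\le1$ in model \eqref{model}, and let $\varepsilon>0$ and $L\ge|a|>0$.
\begin{enumerate}
\item[(i)] $R_1\asymp\min(1,\delta_*^2)$, with constants that depend only on $\alpha$.
\item[(ii)] Along any sequence of $(\varepsilon,a,L)$ with $\lambda\to\infty$, $R_1\ge\{\frac14-o(1)\}\min(1,\delta_*^2)$.
\item[(iii)] If $\lambda\to\infty$ and $\delta_*\to0$, then $R_1=\{\frac14+o(1)\}\,\delta_*^2$.
\end{enumerate}
\end{theorem}

The theorem says exactly how fast the radius may grow. Fix $a$, let $\varepsilon\asymp n^{-1/2}$ and $L=L_n\ge|a|$, and put
\[
Q_n=\alpha\log n-\Big(1-\frac\pi4\Big)\log\log n-\frac\pi4\log\log\log n-\frac{(2+\alpha)\pi^2L_n}{2|a|}.
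\]
At the radius for which $Q_n=0$, $\log\delta_*$ is bounded, and its derivative in $\lambda$ always lies between two positive constants. Hence $R_1\to0$ if and only if $Q_n\to+\infty$. If $Q_n\to-\infty$ then $R_1\to1/4$, which is the risk of the constant estimator $1/2$.

The next statement is elementary. It shows that $s=1$ is the endpoint, and that two hypotheses cannot yield Theorem~\ref{main}.

\begin{proposition}\label{easy}
Fix $0<\alpha\le1$.
\begin{enumerate}
\item[(i)] Let $s,a,L$ be fixed and $\varepsilon\asymp n^{-1/2}$. Then $R_s\asymp n^{-2\alpha s/(2s+\alpha)}$ if $s\ge1$, and $R_s\asymp1$ if $0<s<1$.
\item[(ii)] The minimax risk over any two elements of $\mathscr F_1(a,L)$ is at most $Ch^2e^{\pi\lambda}$, with $C$ absolute.
\end{enumerate}
\end{proposition}

The form of \eqref{delta} can be explained informally. Two competing hypotheses have a joint budget of $2\lambda$. Per unit of log-frequency, moving a kink costs $4/\pi$ and erasing it costs $1$. Moving it on all frequencies between $1/\delta$ and $1/h$ gives $\delta\asymp he^{\pi\lambda/2}$. But the $L_1$ norm allows one hypothesis to pay for the low frequencies and the other for the high ones. The second can then randomise its kink over about $e^{\pi\lambda/4}$ positions at no extra cost, which hides that kink above frequency $h^{-1}\lambda^{-1/\beta}$. This in turn frees about $\lambda^{1/\beta}$ positions for the first kink, and hides it above $h^{-1}(\log\lambda)^{-1/\beta}$. Between these two frequencies only one kink has to be erased. The main work is to show that no other arrangement does better.

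\section{Preliminaries}

For $\omega>0$ let $e_t(\omega)=e^{-i\omega t}$ and $\nu(d\omega)=\min(\omega,\omega^{-1})\,d\omega$. Write
\[
\ip\psi f=\re\int_0^\infty\overline\psi f\,d\nu,\qquad \|u\|_B=\int_B|u|\,d\nu,\qquad \sgn z=z/|z|.
\]
Represent $\mu$ by $f(\omega)=-\max(1,\omega^2)\widetilde\mu(\omega)/a$, and denote the law of $Y$ by $P_f$. The constraint in $\mathscr F_s(a,L)$ becomes
\begin{equation}\label{budget}
\int_0^\infty|f-e_\theta|\,\omega^{s-1}d\nu\le\lambda .
\end{equation}
The left side will be called the cost of $f$ for $\theta$.

The variance of $\int\varphi\,dB_H$ is $(2\pi)^{-1}\Gamma(2H+1)\sin(\pi H)\int_{\mathbb R}|\widetilde\varphi|^2|\omega|^{\alpha-1}d\omega$ \citep{PT}. For bounded $\psi$ with bounded support, take the real function $\varphi$ with $\widetilde\varphi(\omega)=-\pi\omega\psi(\omega)/a$ for $\omega>0$. Then $X(\psi)=\int\varphi\,dY$ satisfies
\begin{equation}\label{obs}
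X(\psi)=\ip\psi f+\xi(\psi),\qquad \Var\xi(\psi)=h^\beta\int_0^\infty|\psi|^2\omega^{\beta-1}d\omega,
\end{equation}
where $\xi$ is centred, Gaussian and real-linear. In particular, disjoint frequency bands carry independent noise. By the Cameron--Martin theorem, for bounded $w$ the variables $\log(dP_{f+w}/dP_f)$ are jointly Gaussian under $P_f$, with means $-\frac12[w,w]$ and covariances
\[
[w,w']=h^{-\beta}\re\int_0^\infty\overline w\,w'\min(\omega,\omega^{-1})^2\,\omega^{1-\beta}d\omega .
\]
Any bounded $f$ of cost less than $\lambda$ may be used in a lower bound. Indeed, $f-e_\theta$ can be approximated by functions in $C_c^\infty(0,\infty)$, both in cost and in $[\cdot,\cdot]$. These correspond to Schwartz functions $g$, and their laws converge in total variation. The loss is bounded, since estimators may be confined to $[0,1]$.

The first lemma collects facts on oscillatory integrals. Part (a) is the calculation of the Lebesgue constants due to \citet{Sz}.

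\begin{lemma}\label{osc}
(a) If $0<d=|t-t'|\le1$, then
\[
\int_0^N|e_t-e_{t'}|\frac{d\omega}\omega=A\{\log(Nd)+\gamma_0\}+O\Big(\frac1{Nd}\Big).
\]
Deleting $(0,1]$, or replacing $d\omega/\omega$ by $\nu$, lowers the integral by at most $d$. In either case it is at least $A\log(Nd)-C$ for all $N>0$.

(b) If $w$ is integrable with total variation $T$ on $\mathbb R$, then $|\int we_t\,d\omega|\le T/|t|$. If $t_1,\dots,t_q$ have mutual distances at least $\rho\in[1/N,1]$ and $\sigma=q^{-1}\sum_je_{t_j}$, then
\[
\int_{1/\rho}^N|\sigma|^2d\nu\le q^{-1}\log(N\rho)+2 .
\]

(c) If $M>1$ and $\Phi$ is continuous on $[M^{-\beta},M^\beta]\times\mathbb T$, then as $N|t|\to\infty$,
\[
\int_{N/M}^{MN}\Phi\big((\omega/N)^\beta,e_t(\omega)\big)\frac{d\omega}\omega\longrightarrow\frac1\beta\int_{M^{-\beta}}^{M^\beta}\E\Phi(\kappa,\zeta)\frac{d\kappa}\kappa .
\]
\end{lemma}

\begin{proof}
For (a), integrate $|1-e^{ix}|=\frac8\pi\sum_{k\ge1}(1-\cos kx)/(4k^2-1)$ term by term, using $\int_0^y(1-\cos x)\,dx/x=\log y+\gamma+O(1/y)$. The first claim of (b) is integration by parts, and it bounds each off-diagonal integral $\int_{1/\rho}^Ne_{t_j-t_k}d\nu$ by $2$. Part (c) follows from the Riemann--Lebesgue lemma when $\Phi$ is a trigonometric polynomial in $\zeta$, and in general by uniform approximation.
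\end{proof}

The next lemma supplies both the least favourable functions and the optimal tests.

\begin{lemma}\label{profile}
There is a function $p_\kappa(\zeta)$, continuous on $(0,\infty)\times\mathbb T$ with $|p_\kappa|\le1$, such that the following holds. With $m_\kappa=\E p_\kappa$, $v(\kappa)=\E|p_\kappa-m_\kappa|^2$ and $r_\kappa=\kappa(p_\kappa-m_\kappa)$,
\[
\E\re[\overline{p_\kappa}(1-\zeta)]=V+\frac{\kappa v}2,\qquad
\E|1-\zeta-r_\kappa|=V-\frac{\kappa v}2,\qquad \int_0^\infty v\,d\kappa=2(A-1).
\]
Moreover $|J|\le1/2$, and as $M\to\infty$,
\begin{equation}\label{layer}
\frac1\beta\int_{M^{-\beta}}^{M^\beta}\Big(V\pm\frac{\kappa v}2\Big)\frac{d\kappa}\kappa=(A+1)\log M+\frac{J\pm(A-1)}\beta+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto the closed unit disc, and $W=m+(1-\zeta)/\kappa$ for real $m$. By symmetry $\E\Pi(W)$ is real, so the equation $m=\E\Pi(W)$ has a solution in $[-1,1]$. At a solution $\E W\ne\E\Pi(W)$, so $|W|>1$ with positive probability. The map $\Pi$ is $1$-Lipschitz, and it strictly reduces the distance from a point outside the disc to any other point. Hence the solution $m_\kappa$ is unique, and so it is continuous in $\kappa$. Put $p_\kappa=\Pi(W)$ with $m=m_\kappa$.

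Since $1-\zeta-r_\kappa=\kappa\{W-\Pi(W)\}$, it follows that $|1-\zeta-r_\kappa|=\re[\overline{p_\kappa}(1-\zeta-r_\kappa)]$. For any $p$ with $|p|\le1$ and variance $v'$, the expression in \eqref{V} is at most
\[
\E|1-\zeta-r_\kappa|+\kappa\sqrt{vv'}-\kappa v'/2\le\E|1-\zeta-r_\kappa|+\kappa v/2,
\]
with equality for $p=p_\kappa$. This proves the first two identities.

The choice $p=\sgn(1-\zeta)$ and $\E|1-\zeta|=A$ give $A-\kappa/2\le V\le A$. The choice $p=1$ and the upper bound $1+\sqrt{v'}-\kappa v'/2$ give $1\le V\le1+1/(2\kappa)$. Thus $|J|\le1/2$. As a supremum of affine functions $V$ is convex, and $-v(\kappa)/2$ is a subgradient at $\kappa$. Therefore $\int v=2\{V(0+)-V(\infty)\}=2(A-1)$, and \eqref{layer} follows.
\end{proof}

The lower bound uses the standard truncated second moment method \citep{IS}.

\begin{lemma}\label{mix}
Fix $\eta\in(0,1)$. Suppose that $k\to\infty$, $\max_{j\le k}[w_j,w_j]\le2(1-\eta)\log k$ and $\max_{i\ne j}|[w_i,w_j]|\to0$. Then the total variation distance between $k^{-1}\sum_jP_{f+w_j}$ and $P_f$ tends to zero.
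\end{lemma}

\begin{proof}
Let $Z_j=dP_{f+w_j}/dP_f$ and $Z_j'=Z_j\one\{Z_j\le k^{1-\eta/2}\}$. Under $P_{f+w_j}$, $\log Z_j$ has mean at most $(1-\eta)\log k$ and variance at most $2\log k$. So $\E_fZ_j'\to1$ uniformly in $j$. The second moment of $k^{-1}\sum Z_j'$ is at most $k^{-\eta/2}+e^{o(1)}$. This average therefore tends to $1$ in $L_2(P_f)$, while the discarded part has mean $o(1)$.
\end{proof}

The upper bounds turn tests into estimators, as in \citet{Bi}. Divide $(0,1)$ into intervals of equal length $b$, called cells. The distance between two cells is called their gap. A test between two cells has error at most $P$ if, whenever $\theta$ lies in one of them, it selects the other with probability at most $P$.

\begin{lemma}\label{tour}
Let $\Delta_0\ge b$. Suppose that any two cells with gap $\Delta\ge\Delta_0$ can be tested with error at most $\chi(\Delta_0/\Delta)^4$. Then $R_s\le\frac14(\Delta_0+2b)^2+36\chi\Delta_0^3/b$.
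\end{lemma}

\begin{proof}
Run all these tests. Let $W(I)$ be the largest gap between $I$ and a cell that beats it, or $0$ if there is none. Let $\widehat\theta$ be the midpoint of the convex hull of the cells that minimise $W$, and let $\theta\in I^*$. If $W(I^*)=0$, the minimisers include $I^*$ and have mutual gaps below $\Delta_0$, so $|\widehat\theta-\theta|\le(\Delta_0+2b)/2$. Otherwise each minimiser has gap at most $W(I^*)$ from $I^*$, so $|\widehat\theta-\theta|\le3W(I^*)$. Finally,
$\E W(I^*)^2\le2\chi\Delta_0^4\sum_{jb\ge\Delta_0}(jb)^{-2}\le4\chi\Delta_0^3/b$.
\end{proof}

\begin{lemma}\label{crude}
There is an absolute constant $C$ with the following property. If $s\ge1$ and $y=\frac A2\log(N\Delta)-\lambda-C>0$, then two subintervals of $(0,1)$ with length $b\ge0$ and gap $\Delta$ can be tested with error at most $(bN+1)\exp\{-y^2/(Nh)^\beta\}$.
\end{lemma}

\begin{proof}
Take $1/N$-nets $T_0,T_1$ of the intervals, with at most $bN+1$ points each. For $t\in T_0$ and $t'\in T_1$ put $\psi_{t,t'}=\sgn(e_t-e_{t'})\one_{(1,N]}$, so that
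\[
\ip{\psi_{t,t'}}{e_t}=-\ip{\psi_{t,t'}}{e_{t'}}=\tfrac12\|e_t-e_{t'}\|_{(1,N]}.
\]
Select the first interval if $\max_t\min_{t'}X(\psi_{t,t'})>0$. The net of the true interval has a point $t^*$ with $\|f-e_{t^*}\|_{(1,N]}\le\lambda+1$. By Lemma~\ref{osc}(a), each statistic indexed by $t^*$ has a mean of the correct sign and of size at least $y$. Its variance is at most $(Nh)^\beta/2$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{easy}]
For (ii), let the kinks be $d$ apart and apply Lemma~\ref{crude} with $b=0$ and $N=1/h$. Since $d^2=h^2e^{\pi(\lambda+y+C)}$, the risk is at most $d^2e^{-y_+^2}\le C'h^2e^{\pi\lambda}$.

For $s<1$, the cost of $e_t$ for the location $t+d$ is $O(d^{1-s})$. So for a small fixed $d$ one law serves for both locations, and $R_s\asymp1$.

For $s\ge1$ put $d_0=h^{\beta s/(2s+\alpha)}$. The lower bound uses the construction of \citet{GTZ} and \citet{W11}. Let $d=\frac12\min(1,d_0)$ and $N=(\lambda/2d)^{1/s}$. Take $f_0=e_{1/4}$, and let $f_1$ equal $e_{1/4}$ on $(0,N]$ and $e_{1/4+d}$ beyond $N$. The cost of $f_1$ for $1/4+d$ is at most $dN^s<\lambda$. Also $[f_1-f_0,f_1-f_0]\le h^{-\beta}d^2N^{-\alpha}/\alpha$ is bounded. Hence $R_s\ge cd^2$.

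For $s=1$ and $h<1$, apply Lemmas~\ref{tour} and~\ref{crude} with $N=1/h$, $b\asymp h$ and $\Delta_0$ a large multiple of $h$. Together with the lower bound and $R_1\le1/4$, this gives
\begin{equation}\label{bounded}
R_1\asymp\min(1,h^2)\quad\text{uniformly for $\lambda$ in compact subsets of $(0,\infty)$.}
\end{equation}

For $s>1$ take $\Delta_0=d_0$ and $b\in[d_0/2,d_0]$. For cells with gap $\Delta\ge d_0$, let $t$ be the midpoint of the gap and $N=(8\lambda/\Delta)^{1/s}$. If $\Delta$ is below a small constant, then $N\ge1$ and $3N\Delta\le\pi/2$. The mean of $X(-ie_t\one_{(N,2N]})$ is then within $\lambda N^{1-s}=N\Delta/8$ of $\int_N^{2N}\sin\{\omega(\theta-t)\}\,d\omega/\omega$. This integral has the sign of $\theta-t$ and size at least $N\Delta/\pi$. The sign of the statistic is thus a test with error at most $\exp\{-c(\Delta/d_0)^{2+\alpha/s}\}$. For the remaining gaps, Lemma~\ref{crude} with constant $N$ gives error at most $C\exp(-ch^{-\beta})$. Lemma~\ref{tour} yields $R_s\le Cd_0^2$.
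\end{proof}

\section{Proof of Theorem 1}

Part (i) follows from the other two. If it failed, the ratio of its two sides would tend to $0$ or $\infty$ along some sequence. Pass to a subsequence on which $\lambda$ and $\delta_*$ converge in $[0,\infty]$. This contradicts \eqref{bounded} if $\lambda$ is bounded. Otherwise it contradicts (ii), (iii) or $R_1\le1/4$.

From now on $\lambda\to\infty$, and inequalities are asserted for all sufficiently late terms of the sequence. Put $\ell=\log\lambda$ and
\[
S_1=\frac\lambda A,\qquad S_2=\frac\ell\beta,\qquad \tau_1=\frac{\beta S_1}{A-1},\qquad \tau_2=\ell,\qquad N_j=h^{-1}\tau_j^{-1/\beta}\quad(j=1,2).
\]
Definition \eqref{delta} is equivalent to
\begin{equation}\label{balance}
A\{\log(N_1\delta_*)+\gamma_0\}+\log\frac{N_2}{N_1}+\frac{J-A}\beta=2\lambda .
\end{equation}
In particular,
\begin{equation}\label{orders}
\log(N_2/N_1)=S_2+O(\log\ell),\qquad A\log(N_1\delta_*)=2\lambda-S_2+O(\log\ell).
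\end{equation}
For a large constant $M$ write $N_0=N_1/M$, $B=(N_0,MN_1]$ and $\kappa=(\omega/N_1)^\beta$. The symbol $o_M$ denotes a term whose upper limit in absolute value along the sequence tends to $0$ as $M\to\infty$. Constants in $O(\cdot)$ may depend on all fixed parameters.

\subsection{The lower bound}

Fix $\eta\in(0,1/2)$. In this subsection $N_0,N_1,N_2$ are computed from the smaller value $h'=(1-\eta)h/\max(1,\delta_*)$. Then \eqref{balance} and \eqref{orders} hold with $\delta_*$ replaced by $\delta_*'=(1-\eta)\min(1,\delta_*)$. Set $\delta=(1-\eta)\delta_*'$, $t_0=\eta/2$ and $t_1=t_0+\delta$. Define $N_*$ by
\begin{equation}\label{Nstar}
A\log\frac{N_1}{N_*}+\log M+\frac{J-A+1}\beta=\lambda-\frac\eta2 .
\end{equation}
Then $\log(N_1/N_*)=S_1+O(1)$ and $N_*\delta\to\infty$. Consider two clusters of locations,
\[
\Theta_0=t_0+\Big(\frac{\ell^2}{N_2}\mathbb Z\cap\Big[0,\frac1{\ell N_1}\Big]\Big),\qquad
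\Theta_1=t_1+\Big(\frac{\lambda^2}{N_1}\mathbb Z\cap\Big[0,\frac1{\lambda N_*}\Big]\Big).
\]
They lie in $(0,1)$ and have diameter $o(\delta)$, with $\log|\Theta_0|\sim S_2$ and $\log|\Theta_1|\sim S_1$. To each location $\theta$ will be attached a function $f_*+w_\theta$, where
\[
f_*=e_{t_1}\one_{(0,N_*]}+e_{t_0}\one_{(N_*,MN_1]}.
\]

\emph{The small cluster.} For $\theta\in\Theta_0$ let $w_\theta=e_\theta\min\{1,(\omega/N_2)^\beta\}\one_{(MN_1,\infty)}$. The cost of $f_*+w_\theta$ on $(N_*,MN_1]$ is at most $MN_1|\theta-t_0|=o(1)$. By Lemma~\ref{osc}(a), \eqref{balance} and \eqref{Nstar}, the total cost is at most
\[
A\{\log(N_*\delta)+\gamma_0\}+\log\frac{N_2}{MN_1}-\frac1\beta+o(1)
=\lambda+\frac\eta2+A\log(1-\eta)+o(1)<\lambda .
\]
Furthermore,
\[
[w_\theta,w_\theta]\le(1-\eta)^\beta\frac{\tau_2}\beta\int_0^\infty\min(1,y)^2\frac{dy}{y^2}=2(1-\eta)^\beta S_2 .
\]
For $\theta\ne\theta'$, Lemma~\ref{osc}(b) gives $|[w_\theta,w_{\theta'}]|\le2\tau_2/(N_2|\theta-\theta'|)\le2/\ell$.

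\emph{The large cluster.} Since $\E r_\kappa=0$, the function $r_\kappa(\zeta)$ can be approximated uniformly on $[M^{-\beta},M^\beta]\times\mathbb T$ by a finite sum $r'_\kappa(\zeta)=\sum_{j\ne0}c_j(\kappa)\zeta^j$ with polynomials $c_j$. Choose it so that the integrals of $\kappa^{-1}\E|1-\zeta-r_\kappa|$ and $\kappa^{-2}\E|r_\kappa|^2$ over $[M^{-\beta},M^\beta]$ change by less than $1/M$. For $\theta\in\Theta_1$ let
\[
w_\theta=-e_{t_0}\,r'_\kappa(e_{\theta-t_0})\one_B+e_\theta\one_{(MN_1,\infty)} .
\]
The cost is at most $1/\lambda$ on $(0,N_*]$ and is zero beyond $MN_1$. On $B$ the integrand is $|1-\zeta-r'_\kappa(\zeta)|$ with $\zeta=e_{\theta-t_0}$. By Lemma~\ref{osc}(a),(c) and \eqref{layer}, the total cost is
\[
A\log\frac{N_0}{N_*}+(A+1)\log M+\frac{J-A+1}\beta+o_M=\lambda-\frac\eta2+o_M .
\]
This is less than $\lambda$ for large $M$. Similarly,
\[
[w_\theta,w_\theta]\le(1-\eta)^\beta\frac{\tau_1}\beta\Big\{\int_0^\infty v\,d\kappa+o_M\Big\}=2(1-\eta)^\beta S_1(1+o_M).
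\]
For $\theta\ne\theta'$, $[w_\theta,w_{\theta'}]$ is a sum of a bounded number of oscillatory integrals, whose amplitudes have variation $O(\tau_1/N_1)$. Their frequencies have the form $j(\theta-t_0)-j'(\theta'-t_0)$ with $j,j'\ne0$. In absolute value these are at least $\lambda^2/N_1$ if $j=j'$, and at least $\delta/2\ge\lambda^2/N_1$ otherwise. So $[w_\theta,w_{\theta'}]=O(1/\lambda)$ by Lemma~\ref{osc}(b).

Fix $M$ large. Lemma~\ref{mix} applies to both clusters, so the two mixtures $|\Theta_i|^{-1}\sum_{\theta\in\Theta_i}P_{f_*+w_\theta}$ are within $o(1)$ of $P_{f_*}$ in total variation. For every real $z$, the average of the squared distances from $z$ to $\Theta_0$ and $\Theta_1$ is at least $\{1-o(1)\}\delta^2/4$. Integrating against the minimum of the two mixtures gives $R_1\ge\{1-o(1)\}\delta^2/4$. Letting $\eta\to0$ proves (ii).

\subsection{The upper bound}

Now $\delta_*\to0$, and the $N_j$ are again computed from $h$. The low frequencies will be used to limit the number of possible locations in two distant cells. Part (a) of the next lemma prevents both cells from containing many of them. Part (b) bounds the number in either cell.

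\begin{lemma}\label{cert}
Let two cells have length at most $\delta_*$ and gap at least $\delta_*$. In each case below there are functions $\psi_j$ with $|\psi_j|\le\one_{(0,N_0]}$ and the stated properties, where $C$ is absolute.

(a) Let $t_1,\dots,t_8$ lie in one cell and $t_9,\dots,t_{16}$ in the other, with least mutual distance $\rho\ge1/N_0$. Then $\sum_j\psi_j=0$ and
\[
\frac18\sum_{j=1}^{16}\ip{\psi_j}{e_{t_j}}\ge A\log(N_0\delta_*)+\frac15\log(N_0\rho)-C .
\]

(b) Let $t_0$ lie in one cell, and let $t_1,\dots,t_q$, $q\ge2$, lie in the other with least mutual distance $\rho\ge1/N_0$. Put $c_0=\sqrt3/2$. Then $c_0\psi_0+q^{-1}\sum_{j\ge1}\psi_j=0$ and
\[
c_0\ip{\psi_0}{e_{t_0}}+\frac1q\sum_{j=1}^q\ip{\psi_j}{e_{t_j}}\ge c_0A\log(N_0\delta_*)+\Big\{(1-c_0)A-\frac8q\Big\}\log(N_0\rho)-C .
\]
\end{lemma}

\begin{proof}
Note that $\rho\le\delta_*\le1$. Write $m=\log(N_0\rho)$, and let $\sigma$ be the average of the $e_{t_j}$ over $j\ge1$.

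(a) On $(0,1/\rho]$ take $\psi_j=-\psi_{j+8}=\sgn(e_{t_j}-e_{t_{j+8}})$ for $j\le8$. This contributes at least $A\log(\delta_*/\rho)-C$. On $(1/\rho,N_0]$ take $\psi_j=(e_{t_j}-\sigma)/(1+|\sigma|)$, which contributes $2\int(1-|\sigma|)\,d\nu$. Since $|\sigma|\le\frac18+2|\sigma|^2$, Lemma~\ref{osc}(b) bounds this below by $\frac32m-8$. It remains to note that $\frac32-A>\frac15$.

(b) Let $z_j=\sgn(e_{t_j}-e_{t_0})$, so that $z_j^2=-e_{t_0}e_{t_j}$ almost everywhere. Unit complex numbers satisfy $|q^{-1}\sum z_j^2|\ge2|q^{-1}\sum z_j|^2-1$. To see this, rotate their mean to the real axis and use $\cos2x=2\cos^2x-1$ with Jensen's inequality. Hence $|q^{-1}\sum z_j|\le c_0$ wherever $|\sigma|\le1/2$.

Take $\psi_j=c_0z_j$ on $(0,1/\rho]$ and $\psi_j=z_j\one\{|\sigma|\le1/2\}$ on $(1/\rho,N_0]$. Then $\psi_0=-(c_0q)^{-1}\sum_{j\ge1}\psi_j$ has modulus at most one. The expression to be bounded equals $q^{-1}\sum_j\ip{\psi_j}{e_{t_j}-e_{t_0}}$. The first range contributes at least $c_0A\log(\delta_*/\rho)-C$. In the second range the set $\{|\sigma|>1/2\}$ has $\nu$-measure at most $4(m/q+2)$, so the contribution is at least $Am-8m/q-C$.
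\end{proof}

\begin{lemma}\label{sharp}
Fix $x>0$. For all sufficiently late terms of the sequence, any two cells $I_0,I_1$ of length $b\in[2h,\delta_*]$ and gap at least $e^x\delta_*$ can be tested with error at most $\lambda^{-x^2/200}$.
\end{lemma}

\begin{proof}
Put $\eta=\min(1,x)/10$. The constant $q$ is chosen large in terms of $\eta$, and then $M$ in terms of $q$ and $\eta$. Let $T_i=I_i\cap h\mathbb Z$, so that $|T_i|\le e^{2\lambda}$ by \eqref{delta}. The true cell has a grid point $t^*$ within $h$ of $\theta$, and
\begin{equation}\label{grid}
\|f-e_{t^*}\|_{(0,MN_2]}\le\lambda+MN_2h=\lambda+o(1).
\end{equation}

\emph{Step 1: candidate locations.} Let $\Psi$ consist of $0$ and the functions given by Lemma~\ref{cert} for all eligible tuples from $T_0\cup T_1$. In the spirit of the minimum distance method of \citet{Ya}, measure the budget left to $t$ after the low frequencies by
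\[
y(t)=\lambda+1-\max_{\psi\in\Psi}\{\ip\psi{e_t}-X(\psi)\},\qquad\text{and put}\qquad C_i=\{t\in T_i:y(t)\ge0\}.
\]
Here $\log|\Psi|$ is at most $\lambda$ times a constant that depends only on $q$, while $\Var\xi(\psi)\le M^{-\beta}/\tau_1$ on $\Psi$. For large $M$, the event $\max_\Psi|\xi(\psi)|\le\eta$ therefore has probability at least $1-e^{-\lambda}$. The same holds with the functions $\sgn(e_t-e_{t'})\one_{(0,N_0]}$, $t\in T_0$, $t'\in T_1$, included in the maximum.

Condition on the noise in $(0,N_0]$ and assume that this last event occurs. The function $y$ is then fixed, and the law of the noise above $N_0$ is unchanged. By \eqref{grid},
\begin{equation}\label{slack}
y(t^*)\ge\|f-e_{t^*}\|_{(N_0,MN_2]}\ge0 .
\end{equation}
If one $C_i$ is empty, selecting the other cell is correct. Assume that neither is empty.

\emph{Step 2: counting candidates.} Let $k$ be fixed and $m\ge0$. A subset of $h\mathbb Z$ without $k$ points at mutual distances at least $e^m/N_0$ has at most $k\{2e^m/(N_0h)+1\}$ elements. The logarithm of its size is thus at most $m+S_2+O(1)$.

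Insert the functions of Lemma~\ref{cert} in the definition of $y$. In each weighted sum the terms in $X$ cancel by linearity. For candidates as in part (b), \eqref{orders} gives
\[
\{(1-c_0)A-8/q\}\log(N_0\rho)\le(1-c_0)\lambda+O(\ell).
\]
For large $q$ it follows that
\begin{equation}\label{sizeC}
\log|C_i|\le(1+\eta)S_1,\qquad i=0,1 .
\end{equation}
For candidates as in part (a),
\begin{equation}\label{sixteen}
0\le\frac18\sum_{j=1}^{16}y(t_j)\le S_2-\frac15\log(N_0\rho)+O(\log\ell).
\end{equation}
This excludes $\log(N_0\rho)\ge5\ell$, so $\min(|C_0|,|C_1|)\le\lambda^6$.

Let $y_i$ be the largest value of $\min_jy(t_j)$ over sets of eight points of $C_i$ with mutual distances at least $e^{\eta S_2/2}/N_0$. Put $y_i=-1$ if there is no such set. Split $C_i$ into $G_i=\{t\in C_i:y(t)>y_i\}$ and $F_i=C_i\setminus G_i$. Since $G_i$ contains no such set,
\begin{equation}\label{sizeG}
\log|G_i|\le(1+\eta)S_2 .
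\end{equation}
If $F_0$ and $F_1$ are both nonempty, then such sets exist in both cells, and \eqref{sixteen} gives
\begin{equation}\label{poor}
y_0+y_1\le(1-\eta/10)S_2+O(\log\ell).
\end{equation}

\emph{Step 3: testing $F_0$ against $F_1$.} Suppose that both are nonempty and, by symmetry, that $|F_0|\le\lambda^6$. Let $U_t=X(e_t\one_{(N_0,N_2]})$, which has variance at most $1/\ell$. If $t^*\in F_0$, then \eqref{orders} and \eqref{slack} give $\E U_{t^*}\ge S_2-y_0-O(\log\ell)$. If $t^*\in F_1$, then Lemma~\ref{osc}(b) and \eqref{slack} give $\E U_t\le y_1+o(1)$ for all $t\in F_0$. Select $F_0$ when $\max_{t\in F_0}U_t>y_1+\eta S_2/20$. By \eqref{poor} the error is at most $\lambda^6\exp(-c\eta^2\ell^3)$, which is smaller than every fixed power of $1/\lambda$.

\emph{Step 4: testing $G_0$ against $C_1$.} For $t\in G_0$ and $t'\in C_1$ define
\[
\psi_{t,t'}=\sgn(e_t-e_{t'})\one_{(0,N_0]}+e_t\,p_\kappa(e_{t'-t})\one_B+e_t\min\{1,(N_2/\omega)^\beta\}\one_{(MN_1,MN_2]} .
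\]
Its modulus is at most one. With $d=|t-t'|$, Lemma~\ref{osc}, \eqref{layer} and \eqref{balance} give
\begin{align}
\ip{\psi_{t,t'}}{e_t-e_{t'}}
&\ge A\{\log(N_0d)+\gamma_0\}-d+(A+1)\log M+\frac{J+A-1}\beta\notag\\
&\qquad+\log\frac{N_2}{MN_1}+\frac1\beta+o_M\notag\\
&=2\lambda+\frac{2A}\beta+A\log\frac d{\delta_*}-d+o_M
\ \ge\ 2\lambda+\frac{2A}\beta+Ax+o_M.\label{signal}
\end{align}
The last step holds because $A\log d-d$ increases on $(0,1]$ and $\delta_*\to0$.

The part of $\xi(\psi_{t,t'})$ from $(0,N_0]$ is at most $\eta$ in absolute value. Write the rest as $\xi(\psi^{(1)}_{t,t'})+\xi(\psi^{(2)}_t)$, where
\[
\psi^{(1)}_{t,t'}=e_t\{p_\kappa(e_{t'-t})-m_\kappa\}\one_B .
\]
The remainder $\psi^{(2)}_t$ does not depend on $t'$, and its modulus is at most $\min\{1,(N_2/\omega)^\beta\}$. By \eqref{obs}, Lemma~\ref{osc}(c) and Lemma~\ref{profile}, the two variances are bounded by
\[
v_1=\frac{2(A-1)+o(1)}{\beta\tau_1}\qquad\text{and}\qquad v_2=\frac2{\beta\tau_2}.
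\]
Both are at most $1/\ell$. From \eqref{sizeC} and \eqref{sizeG},
\[
\sqrt{2v_1\log|C_1|}\le\frac{2(A-1)}\beta+\eta,\qquad
\sqrt{2v_2\log|G_0|}\le\frac2\beta+\eta,\qquad
\sqrt{2v_1\log|G_0|}=o(1).
\]
The maximum of $k$ centred Gaussian variables with variances at most $v\le1/\ell$ exceeds $\sqrt{2v\log k}+x/8$ with probability at most $\lambda^{-x^2/128}$. Consider
\[
Z=\lambda+\frac{2(A-1)}\beta+\max_{t\in G_0}\min_{t'\in C_1}\{X(\psi_{t,t'})-\ip{\psi_{t,t'}}{e_t}\}.
\]
If $t^*\in G_0$, take $t=t^*$. Then $|C_1|$ variables of the first kind occur, and only one of the second. By \eqref{grid}, with probability at least $1-2\lambda^{-x^2/128}$,
\[
Z\ge-x/4-2\eta-o(1)>-x/2 .
\]
If $t^*\in C_1$, take $t'=t^*$. Then $|G_0|$ variables of each kind occur. By \eqref{grid} and \eqref{signal}, with the same probability,
\[
Z\le-Ax+x/4+2\eta+o_M<-x/2 .
\]
So the comparison of $Z$ with $-x/2$ tests $G_0$ against $C_1$. Exchanging the cells tests $G_1$ against $C_0$.

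\emph{Step 5: combining the tests.} Each nonempty set among $G_0,F_0$ has now been tested against each nonempty set among $G_1,F_1$. Select $I_0$ exactly when one of the former wins all its tests. This is correct whenever the set containing $t^*$ wins its tests, of which there are at most two. The total error is at most $e^{-\lambda}+4\lambda^{-x^2/128}\le\lambda^{-x^2/200}$.
\end{proof}

To finish, fix $x\in(0,1)$ and take $\Delta_0=e^x\delta_*$ and $b\in[x\delta_*/2,x\delta_*]$. Two cells with gap $\Delta\ge\Delta_0$ are tested as follows.
\begin{itemize}
\item If $\Delta\le e^{40}\delta_*$, Lemma~\ref{sharp} gives error $o(1)$.
\item If $e^{40}\delta_*<\Delta\le\lambda\delta_*$, Lemma~\ref{sharp} with $40$ in place of $x$ gives error at most $\lambda^{-8}$.
\item If $\Delta>\lambda\delta_*$, use Lemma~\ref{crude} with $N=N_1$. By \eqref{orders}, $y\ge\frac13\log(\Delta/\delta_*)$. The error is at most $e^{2\lambda}\exp(-\tau_1y^2)\le(\delta_*/\Delta)^5$.
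\end{itemize}
Thus Lemma~\ref{tour} applies with $\chi=o(1)$, and
\[
R_1\le\big\{\tfrac14(e^x+2x)^2+o(1)\big\}\,\delta_*^2 .
\]
Letting $x\to0$ and using (ii) proves (iii). \hfill$\Box$

\end{document}
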